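# Global Boundedness and Practical Synchronization of Harmonic Oscillators under Quantized Sampled Velocity Feedback: A Sharp Longest-Cycle Law and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study harmonic oscillators of frequency $\omega$ that exchange sampled velocities through a fixed nondecreasing finite-level quantizer over a strongly connected directed graph. Large states saturate the quantizer, and the existing analysis of this loop is local. We study its global behavior for nonresonant sampling periods $\tau$, meaning that $0<\omega\tau<\pi$ and $\omega\tau/\pi$ is irrational. All solutions are bounded for every choice of edge weights if and only if the number of samples per period, $2\pi/(\omega\tau)$, exceeds the length of the longest directed cycle. If this holds and the quantizer has a nonzero threshold, a small gain, chosen for a given bound on the mean amplitude, gives practical synchronization from arbitrarily large initial disagreement. If it fails, there are weights with real Laplacian spectrum for which the unquantized network synchronizes, while every such quantizer makes the error grow linearly on an open set of initial states. Finally, for each fixed nonresonant $\tau$ with $\omega\tau<\pi/4$, it is NP-hard to decide whether a given weighted network has an unbounded solution.

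## I. Introduction

Coupled systems often settle on a common motion, and networks of harmonic oscillators are among the simplest models of this behavior. With linear coupling the theory is spectral. Conditions on the Laplacian eigenvalues decide synchronization in continuous time [2], [3] and with sampled data [4], and they apply to all initial values.

Less is known about nonlinear coupling. Tuna [5] used averaging to obtain semiglobal practical synchronization of continuously coupled oscillators. Coupling through quantized or saturated absolute measurements was analyzed for continuous-time integrators in [6], [7].

A digital implementation combines sampling, quantization and saturation. Wang, Feng, Lou and Chen [1] introduced a protocol in which oscillators on a directed graph exchange quantized samples of their velocities. For a fixed zooming parameter, they proved convergence to a neighborhood of the mean orbit. Their theorem assumes an eigenvalue condition on the sampling period, a large network-dependent number of quantization levels, and initial values for which the quantizer never saturates. Larger initial values are handled by switching the coupling off and zooming out throughout the network.

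This note asks when the fixed protocol works from arbitrary initial values, and whether the eigenvalues still decide the matter. Let $\ell$ be the length of the longest directed cycle of a strongly connected graph. For nonresonant sampling and nondecreasing finite-level quantizers, we prove the following.

1. If $\omega\tau\ell<2\pi$, all solutions are ultimately bounded, for all weights and gains and any number of levels. If the quantizer has a nonzero threshold and the mean amplitude is bounded, small gains give practical synchronization with a network-independent error bound (Theorem 1).
2. If $\omega\tau\ell>2\pi$, some weights satisfy the eigenvalue condition of [1] and yet give divergence on an open set, for every quantizer (Theorem 2). Two networks with similar Laplacians can therefore have opposite global behavior.
3. For fixed $\omega\tau<\pi/4$, deciding whether a given weighted network has an unbounded solution is NP-hard. For the sign quantizer, this holds even among networks satisfying the eigenvalue condition (Theorem 3).

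Several ingredients have precedents. Sector bounds for eigenvalues in terms of the longest cycle are due to Kellogg and Stephens [8], extending work of Dmitriev and Dynkin. The phase of a scaled Laplacian is used for linear synchronization in [9]. Rescaling large states is the fluid-limit method [10]. On a ring, our limit equation is cyclic pursuit with a bearing offset. The angle $\pi/n$ is known there for linear pursuit [11], as are spiral motions [12] and the Fourier approach to stability [13]. Stability of general piecewise linear and saturated systems is known to be NP-hard or undecidable [14], [15]. Those constructions choose the system matrices freely, whereas here only the nonnegative weights between identical oscillators can be chosen.

*Notations.* Write $\mathbf i=\sqrt{-1}$ and $\langle x,y\rangle=\Re(x\bar y)$ for $x,y\in\mathbb C$. The conjugate transpose of $w$ is $w^*$. A vector is *constant* if all its entries are equal. The subdifferential of a convex function $H:\mathbb C\to\mathbb R$ is $\partial H$. Cycles have no repeated nodes.

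## II. Preliminaries and Problem Statement

### A. Preliminaries

Let $\mathscr G$ be a strongly connected directed graph on $n\ge2$ nodes, without loops. The weight $a_{ij}$ is positive when $i$ receives data from $j$, and zero otherwise. The Laplacian is given by $(Lw)_i=\sum_j a_{ij}(w_i-w_j)$.

**Lemma 1** [16]. There is a unique positive vector $\xi$ with $\xi^\top L=0$ and $\sum_i\xi_i=1$. All proper principal minors of $L$ are positive.

**Lemma 2** [1, Lemma 4]. For real $a_0,a_1,b_0,b_1$, both roots of $\lambda^2+(a_1+\mathbf ib_1)\lambda+a_0+\mathbf ib_0$ have negative real part if and only if
$$a_1>0,\qquad \Theta:=a_1b_1b_0+a_1^2a_0-b_0^2>0 .$$

A *one-in-three clause* $[x,y,z]$ is an ordered triple of Boolean variables, with repetitions allowed. It is satisfied when exactly one position is true.

**Lemma 3** [17], [18]. There is $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable lists of one-in-three clauses from lists in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

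Indeed, the PCP theorem [17] gives the same statement for 3-SAT. Replace $x\vee y\vee z$ by $[\neg x,a,b]$, $[b,y,c]$, $[c,d,\neg z]$. Then replace each negated variable $\neg v$ by $v'$, adding $[v,v',f]$ and $[f,f,f']$. With fresh auxiliary variables, this preserves satisfiability and loses at most a factor $9$ in the gap.

For $\beta\in(0,\pi/2)$, define
$$Q(w)=\Re\Big(e^{\mathbf i\beta}\sum_i\xi_i\bar w_i(Lw)_i\Big),\qquad w\in\mathbb C^n. \tag{1}$$

**Lemma 4.** If $\beta\ell<\pi$, or if the weights are symmetric, then $Q(w)>0$ for every nonconstant $w$.

*Proof.* For symmetric weights, $Q(w)=n^{-1}\cos\beta\;w^*Lw$.

In general, the numbers $\xi_ia_{ij}$ form a circulation. They are therefore a positive combination of directed cycles that together cover every edge. A cycle of length $m\le\ell$ contributes a positive multiple of
$$\Re\Big(e^{\mathbf i\beta}\sum_{j\in\mathbb Z_m}\bar w_j(w_j-w_{j+1})\Big).$$
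This form is diagonal in the basis $(e^{-\mathbf ij\kappa})_j$, where $\kappa=2\pi p/m$ and $0\le p<m$. Its eigenvalues are
$$\cos\beta-\cos(\beta-\kappa)=2\sin(\kappa/2)\sin(\kappa/2-\beta),$$
which are positive for $p\ne0$. Thus $Q\ge0$, with equality only when $w$ is constant on each of these cycles, hence constant. ∎

The next lemma uses widely separated row scales, as in [19].

**Lemma 5.** For every $\Lambda>0$ there is a positive diagonal $D$ such that $DL$ has $n$ distinct eigenvalues in $[0,\Lambda)$. For rational $L$ and fixed $\Lambda$, a rational such $D$ can be computed in polynomial time.

*Proof.* Choose $B\ge1$ so that all proper principal minors of $L$ lie in $[1/B,B]$. Let $D=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$ with $\epsilon=4^{-n-2}B^{-4}$. Write $\det(\lambda I+DL)=\lambda\sum_{k=0}^{n-1}p_k\lambda^{n-1-k}$. Expansion in principal minors gives
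$$B^{-1}\epsilon^{k(k+1)/2}\le p_k\le2^nB\,\epsilon^{k(k+1)/2}.$$
Hence $p_k^2>4p_{k-1}p_{k+1}$ for $1\le k\le n-2$. A polynomial with positive coefficients satisfying these inequalities has distinct real roots [20], which must be negative. Finally, multiply $D$ by a scalar so that $\operatorname{tr}(DL)<\Lambda$.

For rational $L$, clearing denominators and applying Hadamard's inequality gives a $B$ of polynomial bit length. ∎

### B. Quantizer

A *quantizer* is a nondecreasing, nonconstant function $q:\mathbb R\to\mathbb R$ with finitely many values. A fixed zooming parameter is absorbed into $q$. Its jump points are its *thresholds*. Let $J=\max q-\min q$, and let $c_*$ be the smallest modulus of a nonzero threshold, when one exists.

If $|q(y)-y|\le\Delta$ for $|y|\le M$, as in [1], and $M>2\Delta$, then $c_*\le2\Delta$. Otherwise $q$ would be constant on a subinterval of $[0,M]$ longer than $2\Delta$.

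The *sign quantizer* equals $1$ for $y\ge0$ and $-1$ for $y<0$.

### C. Model description

With $t_k=k\tau$, consider
$$\dot r_i=v_i,\qquad \dot v_i=-\omega^2r_i+u_i, \tag{2}$$
$$u_i(t)=-g\sum_j a_{ij}\big(q(v_i(t_k))-q(v_j(t_k))\big),\qquad t\in[t_k,t_{k+1}). \tag{3}$$
This is the fixed-zoom protocol of [1], with the overall gain $g>0$ displayed separately. Put $\theta=\omega\tau$ and $\beta=\theta/2$. **Throughout, $0<\theta<\pi$ and $\theta/\pi$ is irrational.**

When the eigenvalues $\lambda_i$ of $L$ are real, the sampling condition of [1, Theorem 1] reads
$$g\lambda_i<\omega\cot\beta\quad\text{for all }i. \tag{4}$$
It makes the unquantized network synchronize exponentially [1, Remark 2].

Set $z_i(t)=e^{\mathbf i\omega t}(v_i-\mathbf i\omega r_i)$, so that $\dot z_i=e^{\mathbf i\omega t}u_i$. With $z[k]=z(t_k)$ and $h=2g\sin\beta/\omega$, integration gives
$$z[k+1]=z[k]-he^{\mathbf i\beta}Lf[k],\qquad f_i[k]=q\big(\langle z_i[k],e^{\mathbf ik\theta}\rangle\big)e^{\mathbf ik\theta}. \tag{5}$$
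The factor $e^{\mathbf i\beta}$ is the half-sample lag of the hold.

The number $\zeta=\xi^\top z$ is constant, and $|\zeta|$ is the velocity amplitude of the mean orbit $(\xi^\top r,\xi^\top v)$. The synchronization error is
$$E(t)=\max_i|z_i(t)-\zeta|=\max_i\sqrt{(v_i-\xi^\top v)^2+\omega^2(r_i-\xi^\top r)^2}.$$
Between samples, $z$ changes by $O(g)$, uniformly in the state.

## III. Main Results

Define the convex functions
$$\Phi(y)=\int_0^yq,\qquad H(x)=\frac1{2\pi}\int_0^{2\pi}\Phi(\langle x,e^{\mathbf i\varphi}\rangle)\,d\varphi,\qquad H_\infty(x)=\frac J\pi|x|.$$
One averaging lemma covers both small gains and large states.

**Lemma 6.** Let $z^\nu$ be solutions of (5) with steps $h_\nu$, and let $k_\nu\ge0$ be integers. Suppose that either $R_\nu\equiv1$ or $R_\nu\to\infty$, and that $\epsilon_\nu=h_\nu/R_\nu\to0$. Put $H_*=H$ in the first case and $H_*=H_\infty$ in the second. For $s\ge0$, let
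$$x^\nu(s)=R_\nu^{-1}z^\nu[k_\nu+\lfloor s/\epsilon_\nu\rfloor],\qquad w^\nu(s)=f^\nu[k_\nu+\lfloor s/\epsilon_\nu\rfloor].$$
Along a subsequence, $w^\nu$ converges weakly on bounded intervals to a bounded $w$ with $|w_i-w_j|\le J$. Moreover, for every $i$ such that $x_i^\nu(0)$ is bounded, $x_i^\nu$ converges locally uniformly to a Lipschitz function $x_i$, and
$$x_i'=-e^{\mathbf i\beta}(Lw)_i,\qquad w_i\in\partial H_*(x_i)\qquad\text{a.e.} \tag{6}$$
If this applies to all $i$, then $V(x)=\sum_i\xi_iH_*(x_i)$ satisfies
$$\frac{d}{ds}V(x)=-Q(w)\qquad\text{a.e.} \tag{7}$$
If $k_\nu\epsilon_\nu\to\infty$, these conclusions hold on all of $\mathbb R$.

*Proof.* The $w^\nu$ are uniformly bounded and satisfy $|w_i^\nu-w_j^\nu|\le J$. Also,
$$x^\nu(s)=x^\nu(0)-e^{\mathbf i\beta}L\int_0^sw^\nu+O(\epsilon_\nu).$$
Weak compactness and the Arzelà–Ascoli theorem give the limits and the differential equation.

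The convex functions $\Phi_\nu(y)=\Phi(R_\nu y)/R_\nu$ are uniformly Lipschitz. They converge locally uniformly to $\Phi$ or to $\max\{y\min q,\,y\max q\}$, according to the case. The corresponding circle average is $H_*$.

Let $e^\nu(s)=\exp(\mathbf i\theta(k_\nu+\lfloor s/\epsilon_\nu\rfloor))$. Since $q(R_\nu y)\in\partial\Phi_\nu(y)$, every $p\in\mathbb C$ satisfies
$$\Phi_\nu(\langle p,e^\nu\rangle)\ge\Phi_\nu(\langle x_i^\nu,e^\nu\rangle)+\langle p-x_i^\nu,w_i^\nu\rangle .$$
By Weyl's theorem, averages of a continuous function over long blocks of $e^{\mathbf ik\theta}$ tend to its circle average, uniformly in the starting index. Integrate the inequality over an interval $I$, and split $I$ into short intervals on which $x_i$ is nearly constant. In the limit,
$$\int_I\big(H_*(p)-H_*(x_i)-\langle p-x_i,w_i\rangle\big)\,ds\ge0.$$
Varying $I$, and $p$ in a countable dense set, proves the inclusion in (6).

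For almost every $s$, the Lipschitz function $s'\mapsto H_*(x_i(s'))-\langle x_i(s'),w_i(s)\rangle$ is differentiable and minimal at $s'=s$. Thus $(H_*\circ x_i)'=\langle x_i',w_i\rangle$, which gives (7). ∎

### A. Sampling faster than the longest cycle

**Theorem 1.** Assume that $\omega\tau\ell<2\pi$ or, more generally, that $Q(w)>0$ for all nonconstant $w$. Let $q$ be any quantizer.

1. There is a constant $C$, independent of $g$ and of the initial state, such that every solution of (2)–(3) satisfies
$$\limsup_{t\to\infty}\max_i|z_i(t)|\le C(1+g+|\zeta|). \tag{8}$$
2. Suppose $q$ has a nonzero threshold. For all $A,\varepsilon>0$ there is $g_0>0$ such that, for $0<g\le g_0$ and every initial state with $|\zeta|\le A$,
$$\limsup_{t\to\infty}E(t)\le\begin{cases}2c_*+\varepsilon,&|\zeta|<c_*,\\ \varepsilon,&|\zeta|\ge c_*.\end{cases} \tag{9}$$

We prove part 1 under a weaker hypothesis, which is needed later. Call $w\in\mathbb C^n$ *admissible* if
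$$|w_i|\le1\quad\text{and}\quad(1-|w_i|)(Lw)_i=0\qquad\text{for all }i.$$

**Lemma 7.** If $Q(w)>0$ for every nonconstant admissible $w$, then (8) holds.

*Proof.* Let $\|x\|=\sum_i\xi_i|x_i|$. Consider a limit from Lemma 6 with $H_*=H_\infty$, $\xi^\top x=0$ and $\|x(0)\|=1$. Put $\hat w=\pi w/J$. Then $|\hat w_i|\le1$, and $\hat w_i=x_i/|x_i|$ where $x_i\ne0$. Almost everywhere on $\{x_i=0\}$ we have $x_i'=0$, so $(L\hat w)_i=0$. Hence $\hat w$ is admissible almost everywhere.

If $x\ne0$, then $\xi^\top x=0$ gives a pair with $\langle x_i,x_j\rangle<0$, and so $|\hat w_i-\hat w_j|\ge1$. Admissible vectors having such a pair form a compact set, on which $Q\ge Q_0>0$. By (7), $\|x\|$ is nonincreasing, and its derivative is at most $-JQ_0/\pi$ while $x\neq0$. Therefore $x(T)=0$ for $T=\pi/(JQ_0)$.

It follows that there is $C_1$ such that, for every solution of (5),
$$R:=\|z[k]\|\ge R_1:=C_1(1+h+|\zeta|)\quad\Longrightarrow\quad\big\|z[k+\lfloor TR/h\rfloor]\big\|\le R/2 .$$
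Otherwise, counterexamples with $C_1=\nu$ would have $R_\nu\to\infty$, $h_\nu/R_\nu\to0$ and $\zeta_\nu/R_\nu\to0$. Lemma 6 would then give a limit as above with $\|x(T)\|\ge1/2$.

One step changes $\|z\|$ by at most $C_2h$, so $\|z\|\le(1+C_2T)R$ during such a halving. Every solution thus falls below $R_1$. Each later excursion starts below $R_1+C_2h$ and stays below $(1+C_2T)(R_1+C_2h)$. This proves (8). ∎

*Proof of Theorem 1.* Lemmas 4 and 7 give part 1.

*Step 1. A bounded limit on the whole line.* Suppose part 2 fails. Take $g_\nu\to0$ and solutions violating (9), with $\zeta_\nu\to\zeta$. By (8), we can choose $k_\nu\ge\nu/h_\nu$ such that two things hold. The solutions are uniformly bounded for $k\ge k_\nu-\nu/h_\nu$, and $E(t_{k_\nu})$ is at least the bound in (9) minus $O(g_\nu)$.

Lemma 6 with $R_\nu=1$ gives a bounded solution of (6) on $\mathbb R$ with $\xi^\top x=\zeta$. It satisfies one of
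$$\max_i|x_i(0)-\zeta|\ge2c_*+\varepsilon,\qquad\text{or}\qquad|\zeta|\ge c_*\ \text{ and }\ \max_i|x_i(0)-\zeta|\ge\varepsilon. \tag{10}$$

*Step 2. Equality in Jensen's inequality.* By (7), $V$ is nonincreasing and $\int_{\mathbb R}Q(w)<\infty$. Choose times $s_j\to-\infty$ at which (6) holds, with $Q(w(s_j))\to0$, and such that $x(s_j)\to x^\circ$ and $w(s_j)$ converges. The limit of $w(s_j)$ is constant. Its common entry $w^\circ$ lies in $\partial H(x_i^\circ)$ for every $i$.

Averaging the inequalities $H(\zeta)\ge H(x_i^\circ)+\langle\zeta-x_i^\circ,w^\circ\rangle$ with weights $\xi_i$ gives
$$H(\zeta)\ge V(x^\circ)\ge V(x(0))\ge H(\zeta).$$
As all $\xi_i$ are positive, $H$ is affine on the convex hull of the points $x_i(0)$.

*Step 3. Segments on which $H$ is affine.* Let $H$ be affine on $[a,b]$, with $a\ne b$. The midpoint convexity gap of $\Phi(\langle\cdot,e^{\mathbf i\varphi}\rangle)$ on this segment is nonnegative, continuous in $\varphi$, and has mean zero. So each of these functions is affine on $[a,b]$.

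Suppose an interior point $p$ has $|p|>c_*$, and take a threshold $c$ with $|c|=c_*$. Since $0<|c|<|p|$, the two unit vectors $e$ with $\langle p,e\rangle=c$ are linearly independent over $\mathbb R$. The corner of $\Phi$ at $c$ forces $\langle b-a,e\rangle=0$ for both, which is impossible. Hence $[a,b]$ lies in the closed disc of radius $c_*$.

By (10), the $x_i(0)$ are not all equal, so they all lie in this disc. Then $|\zeta|<c_*$ and $|x_i(0)-\zeta|\le2c_*$, contradicting (10). ∎

**Remark 1.** The gain $g_0$ depends on the network and on $A$, but not on the initial disagreement. For a monotone quantizer of the class in [1], the condition $M>2\Delta$ already gives the bound $4\Delta+\varepsilon$ in (9), and $A$ may exceed $M$. The constants $C$ and $g_0$ come from compactness and are not explicit.

### B. Sampling slower than the longest cycle

**Theorem 2.** Assume that $\omega\tau\ell>2\pi$. There are positive weights on the edges of $\mathscr G$ with the following properties.

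1. The eigenvalues of $L$ are real and distinct, and (4) holds for $0<g\le1$.
2. For every quantizer and every $g>0$, there is a nonempty open set of initial states on which
$$\liminf_{t\to\infty}E(t)/t>0. \tag{11}$$

If $\mathscr G$ is a directed ring, part 2 holds for every choice of weights.

The divergent motion is a wave travelling around a cycle. Let $m$ be an integer with $\alpha:=2\pi/m<\theta$, so that $m\ge3$. For $0<\delta\le1$, define
$$(L_\delta y)_j=y_j-\tfrac{1+\delta}2y_{j+1}-\tfrac{1-\delta}2y_{j-1}\quad(j\in\mathbb Z_m),\qquad\delta_0=\frac{\tan(\alpha/2)}{\tan\beta}<1 .$$

**Lemma 8.** Assume one of the following:

- (a) $\delta=1$;
- (b) $m\ge4$, $\theta\le2\pi/(m-1)$, and $\delta>\delta_0$ is sufficiently close to $\delta_0$.

Then there is $\eta>0$, depending only on $m,\theta,\delta$, with this property. Suppose a network contains nodes $j\in\mathbb Z_m$ with
$$(Ly)_j=d_j\Big((L_\delta y)_j+\sum_lb_{jl}(y_j-y_l)\Big),\qquad d_j>0,\quad b_{jl}\ge0,\quad\sum_lb_{jl}\le\eta,$$
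where $l$ ranges over all nodes. Then part 2 of Theorem 2 holds for this network.

*Proof.* *Step 1. The wave and its linearization.* Consider
$$x'=F(x):=-e^{\mathbf i\beta}L_\delta\big(x_j/|x_j|\big)_{j},\qquad x\in(\mathbb C\setminus\{0\})^m. \tag{12}$$
Write $x_j=\exp(Y+y_j-\mathbf ij\alpha)$, where $y_j=\rho_j+\mathbf i\psi_j$ and $\sum_jy_j=0$. Let $S(x)=e^{\Re Y}=\prod_j|x_j|^{1/m}$. In the time variable $\varsigma$ given by $d\varsigma=ds/S$,
$$\frac{d(Y+y_j)}{d\varsigma}=e^{-\rho_j+\mathbf i\beta}\Big(\tfrac{1+\delta}2e^{\mathbf i(\psi_{j+1}-\psi_j-\alpha)}+\tfrac{1-\delta}2e^{\mathbf i(\psi_{j-1}-\psi_j+\alpha)}-1\Big).$$
Subtracting the mean over $j$ gives an autonomous system for $y$, with equilibrium $y=0$. At this equilibrium,
$$\frac{dY}{d\varsigma}=\sigma:=-e^{\mathbf i\beta}(K_0+\mathbf i\delta\sin\alpha),\qquad K_0=1-\cos\alpha .$$

Put
$$U=e^{\mathbf i\beta}(\cos\alpha-\mathbf i\delta\sin\alpha)=\sigma+e^{\mathbf i\beta},\qquad W=e^{\mathbf i\beta}(\delta\cos\alpha-\mathbf i\sin\alpha).$$
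For $\sigma,U,W$, subscripts $1$ and $2$ denote real and imaginary parts. We have $\sigma_2<0$, and $\sigma_1=(\delta-\delta_0)\sin\alpha\sin\beta$ is positive when $\delta>\delta_0$.

Consider the Fourier mode $e^{\mathbf ij\kappa}$, with $\kappa\in\{\alpha,\dots,(m-1)\alpha\}$, and let $K=1-\cos\kappa\in[K_0,2]$. The linearization acts on the coefficients of $(\rho,\psi)$ by
$$\mathcal M(\kappa)=\begin{pmatrix}-\sigma_1&KU_2-\mathbf iW_2\sin\kappa\\-\sigma_2&-KU_1+\mathbf iW_1\sin\kappa\end{pmatrix}.$$
We show that each $\mathcal M(\kappa)$ is Hurwitz, using Lemma 2 and $\sin^2\kappa=K(2-K)$.

*Step 2. Case (a).* Here $U=W=e^{\mathbf i(\beta-\alpha)}$. Also $U_1=\sigma_1+\cos\beta>0$ and $\sigma_1U_1+\sigma_2U_2=K_0$. The characteristic polynomial has
$$a_1=\sigma_1+KU_1>0,\quad b_1=-U_1\sin\kappa,\quad a_0=K_0K,\quad b_0=-K_0\sin\kappa,$$
so
$$\Theta=K_0K\big[a_1^2+(2-K)(a_1U_1-K_0)\big].$$
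If $\beta\ge\alpha$, then $U_2\ge0$. Hence $a_1U_1>\sigma_1U_1\ge K_0$, and $\Theta>0$.

If $\alpha/2<\beta<\alpha$, then $2U_1^2>2\cos^2(\alpha/2)=2-K_0$. Since $a_1>KU_1$, the bracket exceeds
$$2U_1^2K-(2-K)K_0>2(K-K_0)\ge0 .$$

*Step 3. Case (b).* The identity $\mathbf iK_0U+W\sin\alpha=\mathbf i\sigma$ shows that $(1,\mathbf i)$ is a left eigenvector of $\mathcal M(\alpha)$ with eigenvalue $-\sigma$. By the trace, the other eigenvalue has real part $-K_0U_1=-K_0(\sigma_1+\cos\beta)$. So $\mathcal M(\alpha)$ and its conjugate $\mathcal M(2\pi-\alpha)$ are Hurwitz for $\delta>\delta_0$.

The other modes have $K>K_0$, and by continuity it suffices to treat them at $\delta=\delta_0$. Put $\chi=\tan(\alpha/2)$ and $\Omega=K_0/\sin\beta$. At $\delta=\delta_0$,
$$\sigma=-\mathbf i\Omega,\qquad W_2=-\chi\cos\beta,\qquad W_1=\chi\Big(\frac1{\sin\beta}+\sin\beta-\Omega\Big).$$
Since $K_0\le1$, we have $W_1>0$. Moreover,
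$$\sin\beta\le\sin\frac{\pi}{m-1}\le\frac m{m-1}\sin\frac\pi m<\sqrt2\sin\frac\pi m=\sqrt{K_0},$$
so $\Omega>\sin\beta$. Now
$$a_1=K\cos\beta,\quad b_1=-W_1\sin\kappa,\quad a_0=\Omega K(\Omega-\sin\beta),\quad b_0=-\Omega\chi\cos\beta\sin\kappa,$$
$$\Theta=\Omega K\cos^2\!\beta\,\big[(2-K)\chi(W_1K-\Omega\chi)+K^2(\Omega-\sin\beta)\big].$$
The bracket vanishes at $K=K_0$, because $W_1K_0-\Omega\chi=K_0\chi(\sin\beta-\Omega)$ and $(2-K_0)\chi^2=K_0$. Its quotient by $2-K$ is strictly increasing on $[K_0,2)$, and the bracket is positive at $K=2$. Thus $\Theta>0$ for $K>K_0$.

*Step 4. A trapping cone.* In both cases, $y=0$ is exponentially stable. Let $\mathcal K$ be the set of $x$ for which $Y$ is arbitrary and $y$ lies in a small closed sublevel set of a strict quadratic Lyapunov function. Choose it so that $dS/ds=\Re(dY/d\varsigma)\ge\sigma_1/2$ on $\mathcal K$. Put $T=4/\sigma_1$.

Every solution of (12) starting in the compact set $\mathcal K\cap\{S=1\}$ satisfies
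$$S(x(s))>\tfrac12\ \text{ on }[0,T],\qquad x(T)\in\operatorname{int}\mathcal K,\qquad S(x(T))>2. \tag{13}$$
These trajectories stay in a compact set near which $F$ is smooth. By Gronwall's inequality, there is $\eta>0$ such that (13) persists for $x'=F(x)+p(s)$ whenever $p$ is measurable and $|p_j|\le\pi\eta$.

*Step 5. Return to the sampled system.* Fix $q$ and $g$, and let $\tilde z=(z_j/d_j)_{j\in\mathbb Z_m}$. We claim that there is $R_0$ with the following property. If $\tilde z[k]\in\mathcal K$ and $R=S(\tilde z[k])\ge R_0$, then $S\ge R/2$ during the next $\lfloor\pi TR/(Jh)\rfloor$ steps, after which $\tilde z\in\mathcal K$ and $S\ge2R$.

If not, apply Lemma 6 to counterexamples with $R_\nu\to\infty$. While the ring components of the limit are nonzero, $w_j=(J/\pi)x_j/|x_j|$ on the ring. Since $|w_j-w_l|\le J$ for every node $l$, the vector $\tilde x=(x_j/d_j)_j$ satisfies
$$\tilde x'=\frac J\pi\big(F(\tilde x)+p\big),\qquad|p_j|\le\pi\eta .$$
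Then (13) and uniform convergence give a contradiction.

Start in the open set where $\tilde z[0]\in\operatorname{int}\mathcal K$ and $S(\tilde z[0])>R_0$, and iterate the claim. The sizes at least double at each stage. A stage starting at size $R$ therefore ends by step $2\pi TR/(Jh)$, and $S\ge R/2$ throughout it. Hence $S(\tilde z[k])\ge Jhk/(4\pi T)$ for all $k$. Since $\zeta$ is constant, (11) follows. ∎

*Proof of Theorem 2.* Apply Lemma 8(a) with $m=\ell$. Give weight $1$ to the edges of a longest cycle and weight $\eta/n$ to all other edges. Then scale the rows by Lemma 5 with $\Lambda=\omega\cot\beta$. This gives part 1. Lemma 8 permits arbitrary row factors $d_j$, so it gives part 2, as well as the statement about rings. ∎

Theorems 1 and 2 combine into the longest-cycle law.

**Corollary 1.** Fix a strongly connected $\mathscr G$, a quantizer and a nonresonant $\tau$, and let $g=1$. The following are equivalent.

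1. $\omega\tau\ell<2\pi$.
2. For every choice of weights, all solutions are bounded.
3. For every choice of weights with real spectrum satisfying (4), all solutions are bounded.

**Corollary 2.** For every nonresonant $\tau$, there are two networks with similar Laplacians such that the conclusions of Theorem 1 hold for the first and those of Theorem 2 for the second. Their unquantized closed loops are linearly conjugate.

*Proof.* For the second network, take a directed ring with $n>2\pi/\theta$, weighted as in Theorem 2. Let its eigenvalues be $0=\lambda_1<\dots<\lambda_n$.

Let $\Pi_j$ be the Laplacian of the complete graph on $\{1,\dots,j\}$ with weights $1/j$, padded with zeros. These matrices are nested orthogonal projections of rank $j-1$. Hence
$$\sum_{j=2}^n(\lambda_{n-j+2}-\lambda_{n-j+1})\Pi_j$$
is the Laplacian of a connected undirected network with the same simple spectrum. Lemma 4 and Theorem 1 apply to it. ∎

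**Remark 2.** At large amplitude, the quantizer output reflects an oscillator's phase but hardly its amplitude. Multiplying a row of $L$ by $d_i$ then only rescales $z_i$, although it can change the spectrum completely. Enlarging the range $M$ does not remove the divergent solutions.

### C. Networks with prescribed weights

For given weights, positivity of $Q$ is a sufficient condition that can be checked from the eigenvalues of one Hermitian matrix. The next theorem shows that no exact test for global boundedness runs in polynomial time, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** Fix $\omega$, a nonresonant $\tau$ with $\omega\tau<\pi/4$, a gain $g$ and a quantizer $q$. Given a strongly connected graph with rational weights, it is NP-hard to decide whether (2)–(3) has an unbounded solution. For the sign quantizer, this remains true for networks whose spectrum is real and satisfies (4).

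Let $m=\lfloor2\pi/\theta\rfloor+1$. Then $m\ge9$ and $\alpha=2\pi/m<\theta\le2\pi/(m-1)$. Each clause will be represented by the group $\Gamma=\mathbb Z_m^3$. Let $e_1,e_2,e_3$ be its standard generators, and put $e_0=e_1+e_2+e_3$. Define
$$(L^\Gamma_\delta w)(p)=\sum_{l=0}^3\Big(w(p)-\tfrac{1+\delta}2w(p+e_l)-\tfrac{1-\delta}2w(p-e_l)\Big),$$
$$Q_\delta(w)=\Re\big(e^{\mathbf i\beta}w^*L^\Gamma_\delta w\big),\qquad X_l(p)=e^{-\mathbf i\alpha p_l}\quad(l=1,2,3).$$

Consider a character with $w(p+e_l)=e^{-\mathbf i\kappa_l}w(p)$, where $\kappa_l\in\{0,\alpha,\dots,(m-1)\alpha\}$ and $\kappa_0\equiv\kappa_1+\kappa_2+\kappa_3\pmod{2\pi}$. Its eigenvalue for $L_\delta^\Gamma$ is $\sum_l(1-\cos\kappa_l+\mathbf i\delta\sin\kappa_l)$. The corresponding eigenvalue of $Q_{\delta_0}$ is
$$\frac{2\cos\beta}{\cos(\alpha/2)}\sum_{l=0}^3\sin\frac{\kappa_l}2\,\sin\frac{\kappa_l-\alpha}2 .$$
This is nonnegative, and it vanishes exactly when all four $\kappa_l$ lie in $\{0,\alpha\}$. Consequently,
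$$Q_{\delta_0}\ge0,\qquad\ker Q_{\delta_0}=\operatorname{span}\{1,X_1,X_2,X_3\}. \tag{14}$$
The same eigenvalue formula gives
$$Q_\delta(w)\ge-4m^3(\delta-\delta_0)\qquad\text{if }\delta\ge\delta_0\text{ and }|w|\le1. \tag{15}$$

Let $P=\{1,\dots,4\}\times\{5,\dots,8\}\times\{1,\dots,4\}\subset\Gamma$. This set avoids the four lines $\{je_l:j\in\mathbb Z_m\}$. Write $\operatorname{osc}(w)$ for the Euclidean distance from $w$ to the constant vectors.

**Lemma 9.** For every $\varepsilon>0$, there are $c_0>0$ and $\delta_1>\delta_0$ with the following property. Let $\delta\in[\delta_0,\delta_1]$, let $|w|\le1$ on $\Gamma$, and suppose that $(1-|w|)L_\delta^\Gamma w=0$ on $P$. Then at least one of these holds:

- (I) $\max_p|w(p)-cX_l(p)|\le\varepsilon$ for some $|c|=1$ and $l\in\{1,2,3\}$;
- (II) $Q_\delta(w)\ge c_0\operatorname{osc}(w)^2$.

*Proof.* Otherwise there are $\delta_\nu\to\delta_0$ and vectors $w^\nu$ violating both alternatives, with $c_0=1/\nu$. These vectors are nonconstant. Write $w^\nu=c_\nu+\rho_\nu y^\nu$, where $\rho_\nu>0$ and $y^\nu$ has mean zero and norm one. Pass to limits $c,\rho,y$. Then $Q_{\delta_0}(y)\le0$, so (14) gives
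$$y=\sum_{l=1}^3b_lX_l\ne0,\qquad L_{\delta_0}^\Gamma y=2(K_0+\mathbf i\delta_0\sin\alpha)\,y .$$

Each $X_l$ takes four distinct nonzero values on the product set $P$. Therefore a Laurent polynomial in $X_1,X_2,X_3$ whose exponents all lie between $-1$ and $2$ is zero if it vanishes on $P$. In particular, $P'=\{p\in P:y(p)\ne0\}$ is nonempty.

For $p\in P'$ and large $\nu$, we have $(L^\Gamma_{\delta_\nu}w^\nu)(p)\ne0$, and hence $|w^\nu(p)|=1$. Thus
$$2\Re\big(\bar c_\nu y^\nu(p)\big)+\rho_\nu|y^\nu(p)|^2=\frac{1-|c_\nu|^2}{\rho_\nu}$$
does not depend on $p\in P'$. Passing to the limit, there is a real $b$ such that
$$\Psi=\bar cy+c\bar y+\rho y\bar y-b$$
vanishes on $P'$.

With $\bar X_l=X_l^{-1}$, the product $y\Psi$ is a Laurent polynomial of the kind just described, and it vanishes on $P$. So $y\Psi=0$, and therefore $\Psi=0$ as a Laurent polynomial. The coefficients $\bar cb_l$ of $X_l$ give $c=0$. Then $\rho|y|=1$ on $P'$, so $\rho>0$. The coefficients $\rho b_l\bar b_{l'}$ of $X_lX_{l'}^{-1}$, for $l\ne l'$, show that only one $b_l$ is nonzero.

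Hence $w^\nu\to\rho b_lX_l$ with $|\rho b_l|=1$. So (I) holds for large $\nu$, a contradiction. ∎

*Proof of Theorem 3.* Put $\gamma=\sin(\alpha/2)$, and apply Lemma 9 with $\varepsilon=\gamma/3$. Fix a rational $\delta\in(\delta_0,\min\{\delta_1,1\})$ for which Lemma 8(b) applies and
$$4m^3(\delta-\delta_0)<\varepsilon_0c_0\gamma^2/2. \tag{16}$$
These constants do not depend on the instance.

*Step 1. The network.* Take an instance of Lemma 3 with $N$ clauses. Create a node $o$. Create nodes $(v,j)$, $1\le j<m$, for each variable $v$ that occurs and for one extra symbol $v=\star$.

For each clause $\mathcal C=[v_1,v_2,v_3]$, take a copy of $\Gamma$ with Laplacian $L_\delta^\Gamma$, and identify
$$0\sim o,\qquad je_l\sim(v_l,j)\quad(l=1,2,3),\qquad je_0\sim(\star,j).$$
Add the weights of parallel edges. The resulting graph is strongly connected, and its Laplacian $L^0$ has zero column sums.

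Let $n_i$ be the number of points identified to form node $i$, and set $L=DL^0$. For the first assertion, take $d_i=1/(2n_i)$. For the second, take $D$ from Lemma 5 with $\Lambda=g^{-1}\omega\cot\beta$. Both constructions take polynomial time.

*Step 2. Satisfiable instances have an unbounded solution.* Fix a satisfying assignment. In a clause whose true position is $l$, label the point $p$ by $p_l\in\mathbb Z_m$. The labels agree at identified points. Indeed, $(v,j)$ receives $j$ if $v$ is true or $v=\star$, and $0$ otherwise. Denote the label of node $i$ by $\operatorname{lab}(i)$.

In each copy of $\Gamma$, exactly two of the four steps increase the label by one, and the other two preserve it. So, for every $Y\in\mathbb C^m$,
$$\big(L(Y\circ\operatorname{lab})\big)_i=2n_id_i\,(L_\delta Y)_{\operatorname{lab}(i)} .$$
By Lemma 8(b), the ring with Laplacian $L_\delta$ has an unbounded solution $Z[k]$ of (5). Put
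$$z_i[k]=2n_id_i\,Z_{\operatorname{lab}(i)}[k].$$
Node $i$ has the same quantized output as ring node $\operatorname{lab}(i)$, because either $2n_id_i=1$ or $q$ is the sign quantizer. Hence $z$ solves (5). Every label occurs, so $z$ is unbounded.

*Step 3. The other instances have only bounded solutions.* Suppose that every assignment violates at least $\varepsilon_0N$ clauses. Let $w$ be admissible and nonconstant, and let $w_{\mathcal C}$ be its pullback to the copy of $\Gamma$ for clause $\mathcal C$.

Since $\xi_i$ is proportional to $1/d_i$, the number $Q(w)$ is a positive multiple of $\sum_{\mathcal C}Q_\delta(w_{\mathcal C})$. Points of $P$ are not identified with any other point, so Lemma 9 applies to each $w_{\mathcal C}$.

If all the $w_{\mathcal C}$ satisfy (II), the sum is positive, since at least one of them is nonconstant.

Otherwise some $w_{\mathcal C}$ satisfies (I). As $|e^{-\mathbf i\alpha}-1|=2\gamma$, this gives $|w(\star,1)-w(o)|>\gamma$. These two nodes belong to every copy, so $\operatorname{osc}(w_{\mathcal C})^2\ge\gamma^2/2$ for every clause.

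Declare $v$ true when $|w(v,1)-w(o)|>\gamma$. In a clause satisfying (I), this difference is at least $4\gamma/3$ in position $l$ and at most $2\gamma/3$ in the other two positions. Such a clause is therefore satisfied. It follows that at least $\varepsilon_0N$ clauses satisfy (II). By (15) and (16),
$$\sum_{\mathcal C}Q_\delta(w_{\mathcal C})\ge N\big(\varepsilon_0c_0\gamma^2/2-4m^3(\delta-\delta_0)\big)>0 .$$

In both cases $Q(w)>0$, so Lemma 7 shows that all solutions are bounded. Lemma 3 completes the proof. ∎

**Remark 3.** Theorem 3 concerns boundedness from every initial state. The unbounded solutions in its proof lie in an invariant subspace. Unlike those of Theorem 2, they are not claimed to fill an open set.

## IV. Numerical Examples

The following two examples can be checked by hand.

First, take the parameters of [1]: $n=10$, $\omega=\sqrt{\pi/2}$ and $\tau=0.1$. Then $\theta/\pi=0.1/\sqrt{2\pi}$ is irrational, and $2\pi/\theta\approx50.13$. Since $\ell\le10$, the fixed-zoom network simulated there satisfies (8) from every initial state, without a zoom-out stage. With this sampling period, the same holds for every strongly connected graph with $\ell\le50$. Every weighted directed ring with $51$ or more nodes has divergent solutions.

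Next, let $\omega=g=1$ and $\tau=2.2>2\pi/3$. Consider
$$L=\frac1{100}\begin{pmatrix}2&-2&0\\0&2&-2\\-9&0&9\end{pmatrix},\qquad L'=\frac1{600}\begin{pmatrix}29&-19&-10\\-19&29&-10\\-10&-10&20\end{pmatrix}.$$
Both have spectrum $\{0,\,0.05,\,0.08\}$. Since $\cot1.1\approx0.509$, both satisfy (4) with a wide margin. For every quantizer, all solutions with $L'$ are bounded. With $L$, the error grows linearly on an open set of initial states.

## V. Conclusion

For nonresonant sampling and a fixed monotone finite-level quantizer, velocity coupling on a strongly connected graph is globally bounded for all weights exactly when one period contains more samples than the longest directed cycle has edges. In that case, a nonzero threshold and a small gain give practical synchronization from any initial disagreement, for bounded mean amplitude. The Laplacian spectrum does not determine global boundedness, and for $\omega\tau<\pi/4$ the question for prescribed weights is NP-hard.

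Resonant sampling periods, adjustable zooming and explicit values of the gain bound $g_0$ are not treated here.
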